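\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\epsilon_{app}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large A Short Proof of Unregularized Convergence for Single-Loop,\\[3pt]
Entropy-Regularized Natural Actor-Critic}

\vspace{.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
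Entropy regularization makes policy optimization contract, at the price of changing the objective. \citet{tan} showed that, under a positive action gap, a single-loop regularized Natural Actor-Critic algorithm still solves the unregularized problem quickly. Up to approximation error, the rate is $\tO(T^{-1})$ in a Stochastic Regime. In a Deterministic Regime and in the tabular setting, it is $\tO(T^{-2/3})$ on average and $\tO(T^{-1/3})$ at the last iterate. We derive all of these results from one Lyapunov inequality, with the same assumptions, temperatures and step sizes, and with no loss in any displayed parameter. The proof measures an actor step by the symmetrized KL divergence between consecutive policies, and it never differentiates a value function or uses the Fisher information matrix. One application of Jensen's inequality then removes the regularization. The argument also improves the $\tO(T^{-1/3})$ last-iterate rate to $\tO(T^{-2/3})$, which answers a question of Tan.

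\section{Introduction}

\textbf{Motivation.}
An entropy bonus with temperature $\tau$ is usually charged a bias of order $\tau$. \citet{tan} showed that a positive action gap makes this cost exponentially small, and used this to obtain fast unregularized rates for a Natural Actor-Critic (NAC) algorithm that takes one critic step per actor step. That main result consists of Theorems 7.1, 7.2 and 10.1--10.3 of the paper, summarized in Table~\ref{tab:rates}.

Its proof passes through more than thirty intermediate statements and follows two routes. The Stochastic Regime is treated in parameter space, through smoothness of the objective, a Polyak--\L{}ojasiewicz inequality, a lower bound on the Fisher information, and a comparison of the parametric and global optima. The Deterministic Regime is treated by mirror descent, with separate arguments for the average and last iterates. This suggests a question:
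\begin{quote}
\textit{Is there one elementary argument that covers both regimes and both kinds of iterate?}
\end{quote}

\begin{table}[ht]
\centering\small
\caption{Unregularized rates after $T$ updates. Each row compares the two analyses under the same assumptions and tuning. Remark~\ref{rem:recover} compares the parameter dependence.}
\label{tab:rates}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Setting} & \textbf{Iterate} & \textbf{\citet{tan}} & \textbf{Theorems \ref{thm:main}, \ref{thm:tabular}}\\
\midrule
Stochastic Regime & average, last & $\tO(T^{-1}+\eps)$ & $\tO(T^{-1}+\eps)$\\
Deterministic Regime & average & $\tO(T^{-2/3}+\eps)$ & $\tO(T^{-2/3}+\eps)$\\
 & last & $\tO(T^{-1/3}+\sqrt{\eps})$ & $\tO(T^{-2/3}+\eps)$\\
Tabular & average & $\tO(T^{-2/3})$ & $\tO(T^{-2/3})$\\
 & last & $\tO(T^{-1/3})$ & $\tO(T^{-2/3})$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Analysis and Results.}
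We give such an argument. It has three components.
\begin{itemize}
\item \textit{Cancellation in Policy Space:} Let $m_t^2$ be the symmetrized KL divergence between $\pi_t$ and $\pi_{t+1}$, averaged over the states visited by $\pi_t$. An actor step of size $\eta_t$ gains a multiple of $m_t^2/\eta_t$ in objective value, up to error terms. It moves the critic's target by at most a multiple of $m_t$. Once the critic step size exceeds a fixed multiple of $\eta_t$, the gain pays for the motion of the target. Tan's Fisher condition is needed for this cancellation only because the motion is measured there in parameter space.
\item \textit{One Recurrence:} A weighted sum of the value gap, the KL divergence from the optimum and the squared critic error therefore contracts. One induction bounds every iterate under either step-size schedule, and the averages follow by summation.
\item \textit{Translation by Jensen's Inequality:} The entropy bonus of any policy is at most half of its unregularized suboptimality, plus an exponentially small term. That half can be moved to the other side of the inequality.
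\end{itemize}
The proofs, collected in Appendix~\ref{app:proofs}, use only the Bellman equations and the inequalities of Jensen, Cauchy--Schwarz and Pinsker. No result of \citet{tan} is assumed.

\textbf{Related Works.}
The closest work is \citet{tan}, which contains the only earlier proof of these theorems known to us. We retain, and reprove, three of its ingredients: the a priori bounds, the $\chi^2$-to-KL treatment of the approximation error, and the standard contraction of projected SGD. Paying for critic drift with objective ascent appears, in parameter space, in Tan's Stochastic Regime and earlier in \citet{chen21}, \citet{olshevsky} and \citet{wang}. The performance difference identity is due to \citet{kakade}, and its use with a KL potential follows \citet{agarwal} and \citet{cayci}. Potentials that add a value gap to a KL divergence are used by \citet{lan}. For exact tabular updates, \citet{cen} express policy improvement through the two KL divergences between consecutive policies. Exponentially small entropic bias was established for linear programs by \citet{weed} and for MDPs by \citet{muller}. Our translation lemma is a self-bounding argument in the spirit of \citet{weed} and \citet{zimmert}.

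Several recent papers study other tabular algorithms, with temporal-difference critics. \citet{hamza} couple actor and critic Lyapunov functions to obtain $\tO(\varepsilon^{-2})$ sample complexity for the unregularized objective. \citet{labbi} and \citet{chen26} obtain $\tO(\varepsilon^{-1})$ for regularized objectives, using respectively an inner critic loop and batched critic updates.

\textbf{Notation.}
We write $h=(1-\gamma)^{-1}$ for the effective horizon, $\|\cdot\|$ for the Euclidean norm, and $\ip{f}{g}=\sum_a f(s,a)g(s,a)$. This inner product, the entropy $H(\pi)$, the divergence $\KL(\tilde\pi\|\pi)$ and the distance $\|\tilde\pi-\pi\|_1$ are all functions of the state. Pinsker's inequality reads $\|\tilde\pi-\pi\|_1^2\le2\KL(\tilde\pi\|\pi)$. As in \citet{tan}, constants in $\cO(\cdot)$ may depend on $|\cA|$, $\tau_{max}$, the feature bound, the concentrability constants and the constants implicit in the hypotheses. The notation $\tO(\cdot)$ also hides logarithms and the other fixed problem parameters.

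\section{Problem Formulation}\label{sec:setup}

\subsection{Setup and Algorithm}

Consider a Markov decision process (MDP) with a general state space, a finite action set $\cA$ with $|\cA|\ge2$, transition kernel $\cP$, rewards $r\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. For $\tau\ge0$, the value functions of a policy $\pi$ are the bounded solutions of
\begin{equation}\label{eq:bellman}
V_\tau^\pi=\ip{Q_\tau^\pi}{\pi}+\tau H(\pi),\qquad Q_\tau^\pi=r+\gamma\cP V_\tau^\pi .
\end{equation}
Let $\pi_\tau^*$ maximize $V_\tau^\pi$ at every state, and set
\[
J_\tau(\pi)=\E_\mu V_\tau^\pi,\qquad \Gap_\tau(\pi)=J_\tau(\pi_\tau^*)-J_\tau(\pi).
\]
The goal is to bound $\Gap_0$. Run $\pi$ from $s_0\sim\mu$, and let $N$ be an independent time with $\mathbb P(N=k)=(1-\gamma)\gamma^k$ for $k\ge0$. The visitation measure $d^\pi$ is the law of $s_N$, and $\rho^\pi=d^\pi\times\pi$ is the law of $(s_N,a_N)$.

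The algorithm uses a fixed temperature $\tau\in(0,\tau_{max}]$ and log-linear policies $\pi_\omega(a|s)\propto\exp(\omega^\top\phi(s,a))$. Abbreviate $\pi_t=\pi_{\omega_t}$, $Q_t=Q_\tau^{\pi_t}$, $d_t=d^{\pi_t}$ and $\rho_t=\rho^{\pi_t}$, and let $\cF_t$ be the history up to $(\theta_t,\omega_t)$. Given $\cF_t$, the algorithm draws $(S_t,A_t)\sim\rho_t$ and an estimate $\hat Q_t$ with $\E[\hat Q_t\mid\cF_t,S_t,A_t]=Q_t(S_t,A_t)$. With $\phi_t=\phi(S_t,A_t)$, it updates
\begin{equation}\label{eq:alg}
\theta_{t+1}=\Pi_R\big[\theta_t-\alpha_t(\theta_t^\top\phi_t-\hat Q_t)\phi_t\big],\qquad
\omega_{t+1}=\omega_t+\eta_t(\theta_{t+1}-\tau\omega_t).
\end{equation}
Here $\Pi_R$ projects onto the ball of radius $R$, defined in \eqref{eq:const}, and initially $\|\theta_0\|\le R$ and $\|\omega_0\|\le R/\tau_{max}$. The critic's target, residual and tracking error are
\[
\theta_t^*=\operatorname*{argmin}_\theta\E_{\rho_t}(Q_t-\theta^\top\phi)^2,\qquad
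\epsilon_t=Q_t-\theta_t^{*\top}\phi,\qquad e_t=\theta_{t+1}-\theta_t^* .
\]
The normal equations state that $\E_{\rho_t}[\phi\,\epsilon_t]=0$.

\subsection{Structural Assumptions and Optimization Regimes}

The following are Assumptions 1--5 and 9 of \citet{tan}. They hold for all $t\ge0$, with constants independent of $\tau$.

\begin{ass}[Features]\label{a:feat} $\|\phi(s,a)\|\le B_\phi$ for all $(s,a)$.\end{ass}
\begin{ass}[Second Moment]\label{a:mom} $\E[\hat Q_t^2\mid\cF_t,S_t,A_t]\le Q_{max}^2$, where $Q_{max}=\cO(h)$.\end{ass}
\begin{ass}[Feature Moment]\label{a:pd} $\Sigma_t:=\E_{\rho_t}[\phi\phi^\top]\succeq\kappa I$, where $\kappa>0$.\end{ass}
\begin{ass}[Approximation Error]\label{a:app} $\E_{\rho_t}\epsilon_t^2\le\eps$.\end{ass}
\begin{ass}[Action Gap]\label{a:gap} At each state, $\Gamma(s,a):=V_0^{\pi_0^*}(s)-Q_0^{\pi_0^*}(s,a)$ vanishes for one action and is at least $\Delta>0$ for all others.\end{ass}
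\begin{ass}[Concentrability]\label{a:conc} $\rho^{\pi_\tau^*}\le C\rho_t$. Enlarging $C$ if necessary, we take $C\ge2$.\end{ass}

We set $B_\phi=1$ without loss of generality, because replacing $(\phi,\theta,\omega,\alpha_t)$ by $(\phi/B_\phi,B_\phi\theta,B_\phi\omega,B_\phi^2\alpha_t)$ and rescaling the radius leaves every policy unchanged. Define
\begin{equation}\label{eq:const}
V_{max}=h(1+\tau_{max}\log|\cA|),\quad R=\frac{V_{max}}{\kappa},\quad M=2R,\quad
\sigma=M+Q_{max},\quad \Lambda=\frac{8hM}{\kappa}.
\end{equation}
This $R$ is Tan's projection radius. Since $\kappa\le1$ and $|\cA|\ge2$, we have $\tau\log|\cA|\le V_{max}\le R$ and $\tau\le M$. Also $\Delta\le h$, $M\le\sigma=\cO(h/\kappa)$ and $\Lambda=\cO(h^2/\kappa^2)$.

The step sizes have the form
\begin{equation}\label{eq:steps}
\eta_t=\frac{c_\eta}{t+t_0},\quad b_t:=\kappa\alpha_{t+1}=z\,\eta_t^{\,p},
\qquad\text{where}\quad c_\eta\tau\ge2p,\quad \tau\eta_0\le1,\quad b_0\le\tfrac12 ,
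\end{equation}
with $0<p\le1$, $z,t_0>0$ and $\alpha_0$ arbitrary. The two regimes enter through the following hypotheses.
\begin{itemize}
\item \textit{Stochastic Regime:} Assumptions \ref{a:feat}--\ref{a:conc} hold, $p=1$, $z\ge\Lambda$, and for some $\lambda\in(0,1]$,
\[
c_\eta=\cO\Big(\frac1{\lambda\tau}\Big),\qquad z=\cO\Big(\frac{h^2}{\kappa^2\lambda^{1/2}}\Big),\qquad
t_0=\cO\Big(\frac{h^2}{\kappa^2\lambda^2\tau}\Big).
\]
\item \textit{Deterministic Regime:} Assumptions \ref{a:feat}--\ref{a:conc} hold, $p=2/3$, $z=\Theta(1)$, and $c_\eta,t_0=\Theta(1/\tau)$.
\end{itemize}

\begin{rem}[Relation to the Original Hypotheses]\label{rem:hyp}
Tan's hypotheses imply these. For the Deterministic Regime this can be read off Theorem 9.1 of \citet{tan}, with $z=\kappa\zeta$. In the Stochastic Regime, Tan assumes that the best log-linear policy $\bar\pi$ has Fisher information at least $\lambda I$, which forces $\lambda\le1$. Tan also assumes $\rho^{\bar\pi}\le C_{joint}\rho_t$ and $\rho^{\pi_\tau^*}\le C_{joint}^*\rho^{\bar\pi}$, which give Assumption~\ref{a:conc} and force $C_{joint}\ge1$. The step sizes in Theorems 6.1--6.3 and Remark 6.1 there have the orders above, with $z=\kappa\xi$, and satisfy
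\[
b_0\le\tfrac12,\qquad c_\eta\tau\ge\frac{16C_{joint}}{\lambda}\ge2,\qquad
z\ge\frac{16hV_{max}}{\kappa}\Big(3+\frac1\kappa\Big)\sqrt{\frac{C_{joint}}{\lambda}}\ge\Lambda .
\]
Finally, $\tau\eta_0=\tau b_0/z\le M/\Lambda\le1$. In our proof, $\lambda$ only describes the size of the steps.
\end{rem}

\begin{lem}[A Priori Bounds]\label{lem:bounds}
Under Assumptions \ref{a:feat}--\ref{a:pd} and \eqref{eq:steps}, all value functions lie in $[0,R]$, and $\|\theta_t\|$, $\|\theta_t^*\|$ and $\tau\|\omega_t\|$ are at most $R$. Moreover, $\E[\|(\theta_t^\top\phi_t-\hat Q_t)\phi_t\|^2\mid\cF_t]\le\sigma^2$.
\end{lem}

\section{Suboptimality Identity and Translation Bound}\label{sec:translation}

Every comparison of two value functions below comes from one classical identity.

\begin{lem}[Performance Difference]\label{lem:pdl}
For any bounded reward, any $\tau\ge0$ and any policies $\tilde\pi,\pi$, let $\psi=\ip{Q_\tau^\pi}{\tilde\pi-\pi}+\tau\big(H(\tilde\pi)-H(\pi)\big)$. Then
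\[
V_\tau^{\tilde\pi}(s)-V_\tau^\pi(s)=\E_{\tilde\pi}\Big[\sum_{k\ge0}\gamma^k\psi(s_k)\,\Big|\,s_0=s\Big],
\qquad J_\tau(\tilde\pi)-J_\tau(\pi)=h\,\E_{d^{\tilde\pi}}\psi .
\]
\end{lem}

A policy can have appreciable entropy only by playing suboptimal actions, and the action gap charges it for doing so. This yields the link between the two objectives.

\begin{lem}[Exponential Translation]\label{lem:translation}
Under Assumption~\ref{a:gap}, for every policy $\pi$ and every $\tau>0$,
\[
\Gap_0(\pi)\le2\,\Gap_\tau(\pi)+2h\tau|\cA|\,e^{-\Delta/(2\tau)} .
\]
\end{lem}

The lemma takes the place of Theorem 3.1 and Corollary 3.1 of \citet{tan}, where the coefficient of $\Gap_\tau$ is $4\sup\Gamma/\Delta\ge4$.

\section{Actor Progress and Critic Tracking}\label{sec:progress}

Throughout this section, Assumptions \ref{a:feat}--\ref{a:app} and \ref{a:conc} hold, and the step sizes satisfy \eqref{eq:steps}. We measure an actor step by
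\[
x_t=\sqrt{\KL(\pi_{t+1}\|\pi_t)+\KL(\pi_t\|\pi_{t+1})},\qquad m_t=\sqrt{\E_{d_t}x_t^2}.
\]
By Pinsker's inequality, $\|\pi_{t+1}-\pi_t\|_1\le x_t$. The first lemma shows that $x_t$ controls the change in the action values.

\begin{lem}[Effect of One Step]\label{lem:step}
We have $x_t\le M\eta_t$ and
\[
|Q_{t+1}-Q_t|(s,a)\le M\,\E_{\pi_t}\Big[\sum_{k\ge1}\gamma^kx_t(s_k)\,\Big|\,s_0=s,\ a_0=a\Big]\le hM^2\eta_t .
\]
\end{lem}

The actor's potential is
\[
\Psi_t=G_t+\tau D_t,\qquad\text{where}\quad G_t=\Gap_\tau(\pi_t)/h,\quad D_t=\E_{d^{\pi_\tau^*}}\KL(\pi_\tau^*\|\pi_t).
\]
In the next two lemmas, $m_t^2$ appears once as a gain and once as a cost.

\begin{lem}[Actor Progress]\label{lem:actor}
If $M\eta_t\le1/4$, then
\[
\Psi_{t+1}\le\big(1-\tfrac34\tau\eta_t\big)\Psi_t-\frac{m_t^2}{2\eta_t}
+\eta_t\big(4\|e_t\|^2+12C\eps+3hM^3\eta_t\big).
\]
\end{lem}

\begin{lem}[Critic Tracking]\label{lem:critic}
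The target satisfies $\|\theta_{t+1}^*-\theta_t^*\|^2\le\Lambda^2m_t^2/10$, and
\[
\E\big[\|e_{t+1}\|^2\mid\cF_{t+1}\big]\le(1-b_t)\|e_t\|^2+\frac{\Lambda^2m_t^2}{10\,b_t}+\frac{\sigma^2b_t^2}{\kappa^2}.
\]
\end{lem}

\section{Fixed-Temperature Convergence}\label{sec:fixed}

Add $5\eta_t/b_t$ times the critic inequality to the actor inequality. As soon as $\Lambda\eta_t\le b_t$, the net coefficient of $m_t^2$ is nonpositive, and a scalar recurrence remains. Solving it gives the following bound.

\begin{thm}[Regularized Convergence of Every Iterate]\label{thm:fixed}
Suppose that Assumptions \ref{a:feat}--\ref{a:app} and \ref{a:conc} and condition \eqref{eq:steps} hold. Let $t_1$ be an index with $\Lambda\eta_{t_1}\le b_{t_1}$. Then, for all $t\ge0$,
\[
\E\,\Gap_\tau(\pi_t)\le hKb_t+\frac{16hC\eps}{\tau},\qquad\text{where}\quad
K=\frac{24\sigma^2}{\kappa^2\tau}+\frac{3M}{b_{t_1}} .
\]
\end{thm}

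\section{Unregularized Global Convergence}\label{sec:main}

\subsection{Average-Iterate and Last-Iterate Convergence}

For $T\ge2$, we use the temperature of \citet{tan},
\begin{equation}\label{eq:temp}
\tau_T=\frac{\Delta}{2\log\big(C_\gamma\min\{T^p,\,1+\eps^{-1}\}\big)},\qquad C_\gamma=e\,|\cA|^{2h+1}.
\end{equation}
Let $\ell_T=h+\log T$ and $\ell_\epsilon=h+\log(1+\eps^{-1})$. If $\eps=0$, the minimum in \eqref{eq:temp} is $T^p$, and the terms containing $\ell_\epsilon$ below are zero.

\begin{thm}[Unregularized Convergence]\label{thm:main}
Run \eqref{eq:alg} with step sizes \eqref{eq:steps} and $\tau=\tau_T$, and suppose that $\tau_T\le\tau_{max}$. Then, for every $0\le t\le T$,
\begin{align}
\text{Stochastic Regime:}\quad
\E\,\Gap_0(\pi_t)&=\cO\left(\frac{h^5\,\ell_T^2}{\kappa^6\lambda^2\Delta^2\,(t+1)}+\frac{h\,\ell_\epsilon\,\eps}{\Delta}\right),\label{eq:S}\\
\text{Deterministic Regime:}\quad
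\E\,\Gap_0(\pi_t)&=\cO\left(\frac{h^6\,\ell_T^{5/3}}{\kappa^5\Delta^{5/3}(t+1)^{2/3}}+\frac{h\,\ell_\epsilon\,\eps}{\Delta}\right).\label{eq:D}
\end{align}
The average $T^{-1}\sum_{t<T}\E\,\Gap_0(\pi_t)$ obeys the same bounds, with $(t+1)^{-1}$ replaced by $T^{-1}\log T$ and $(t+1)^{-2/3}$ replaced by $T^{-2/3}$.
\end{thm}

\subsection{Application to Tabular Setting}

Now let the state space be finite and the features one-hot. Fix a state-action distribution $\nu$ with full support. Under \emph{$\nu$-sampling}, $\rho_t$ is instead the law of $(s_N,a_N)$ when $(s_0,a_0)\sim\nu$ and later actions follow $\pi_t$. The estimate $\hat Q_t$ comes from a fresh rollout of $\pi_t$ started at $(S_t,A_t)$, with an independent copy $N'$ of $N$:
\[
\hat Q_t=r(S_t,A_t)+\sum_{k=1}^{N'}\big(r(s_k,a_k)+\tau H(\pi_t(\cdot|s_k))\big).
\]

\begin{thm}[Tabular Convergence]\label{thm:tabular}
In this setting, suppose only Assumption~\ref{a:gap}. Set $\kappa=(1-\gamma)\min_{s,a}\nu(s,a)$ and $\eps=0$, and use the step sizes of the Deterministic Regime with $\tau=\tau_T\le\tau_{max}$. Then \eqref{eq:D} and its averaged form hold for every initial distribution $\mu$.
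\end{thm}

\begin{rem}[Recovery of the Original Bounds]\label{rem:recover}
In our notation, the bounds of \citet{tan} have the following orders:
\begin{align*}
\text{Theorem 7.1 (Stochastic, average):}&\quad
\frac{h^6\ell_T^2\log T}{\kappa^6\lambda^{5/2}\Delta^3T}+\frac{h^2\ell_\epsilon\eps}{\lambda^2\Delta^2},\\
\text{Theorem 7.2 (Stochastic, last):}&\quad
\frac{h^6\ell_T^2}{\kappa^6\lambda^{5/2}\Delta^3T}+\frac{h^2\ell_\epsilon\eps}{\lambda^2\Delta^2},\\
\text{Theorem 10.1 (Deterministic, average):}&\quad
\frac{h^8\ell_T^{5/3}}{\kappa^6\Delta^{8/3}T^{2/3}}+\frac{h^2\ell_\epsilon\eps}{\Delta^2},\\
\text{Theorem 10.2 (Deterministic, last):}&\quad
\frac{h^6\ell_T^{4/3}}{\kappa^4\Delta^{7/3}T^{1/3}}+\frac{h^3\ell_\epsilon\sqrt{\eps}}{\kappa\Delta^2}.
\end{align*}
The tabular Theorem 10.3 consists of the last two lines, with $\kappa$ and $\eps$ as in Theorem~\ref{thm:tabular}. Because $\kappa,\lambda\le1\le h$ and $\Delta\le h\le\min\{\ell_T,\ell_\epsilon\}$, our bounds imply the first three lines term by term. For the fourth, $\Gap_0\le h$ and \eqref{eq:D} give
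\[
\E\,\Gap_0(\pi_T)\le\sqrt{h\,\E\,\Gap_0(\pi_T)}
=\cO\left(\frac{h^{7/2}(\ell_T/\Delta)^{5/6}}{\kappa^{5/2}T^{1/3}}+h\sqrt{\frac{\ell_\epsilon\eps}{\Delta}}\right),
\]
which is again no larger, term by term. Without the square root, Theorem~\ref{thm:tabular} gives the $\tO(T^{-2/3})$ last-iterate rate asked for in Remark 10.2 of \citet{tan}.
\end{rem}

\begin{rem}[The Faster Rate Needs No Fisher Condition]
The choice $p=1$, $c_\eta=2/\tau$, $z=\Lambda$, $t_0=4\Lambda/\tau$ satisfies \eqref{eq:steps} and our step-size conditions for the Stochastic Regime with $\lambda=1$. By \eqref{eq:S}, it attains $\tO(T^{-1}+\eps)$ under Assumptions \ref{a:feat}--\ref{a:conc} alone.
\end{rem}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et al.(2021)]{agarwal}
Agarwal, A., Kakade, S.~M., Lee, J.~D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22(98):1--76.

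\bibitem[Cayci et al.(2024)]{cayci}
Cayci, S., He, N., and Srikant, R. (2024). Convergence of entropy-regularized natural policy gradient with linear function approximation. \emph{SIAM Journal on Optimization}, 34(3):2729--2755.

\bibitem[Cen et al.(2022)]{cen}
Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70(4):2563--2578.

\bibitem[Chen et al.(2026)]{chen26}
Chen, Q., Li, W., Sun, Y., and Wei, K. (2026). Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837.

\bibitem[Chen et al.(2021)]{chen21}
Chen, T., Sun, Y., and Yin, W. (2021). Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. In \emph{Advances in Neural Information Processing Systems 34}.

\bibitem[Chung(1954)]{chung}
Chung, K.~L. (1954). On a stochastic approximation method. \emph{Annals of Mathematical Statistics}, 25(3):463--483.

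\bibitem[Hamza and Chen(2026)]{hamza}
Hamza, I. and Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.

\bibitem[Kakade and Langford(2002)]{kakade}
Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}.

\bibitem[Labbi et al.(2026)]{labbi}
Labbi, S., Mangold, P., Tiapkin, D., and Moulines, E. (2026). Refined analysis of entropy-regularized actor-critic. arXiv:2605.24357.

\bibitem[Lan(2023)]{lan}
Lan, G. (2023). Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198:1059--1106.

\bibitem[M\"uller and Cayci(2024)]{muller}
M\"uller, J. and Cayci, S. (2024). Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

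\bibitem[Olshevsky and Gharesifard(2023)]{olshevsky}
Olshevsky, A. and Gharesifard, B. (2023). A small gain analysis of single timescale actor critic. \emph{SIAM Journal on Control and Optimization}, 61(2):980--1007.

\bibitem[Tan(2026)]{tan}
Tan, Z. (2026). Unregularized convergence of single-loop, entropy-regularized natural actor-critic. arXiv preprint, August 2026.

\bibitem[Wang et al.(2024)]{wang}
Wang, Y., Wang, Y., Zhou, Y., and Zou, S. (2024). Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. In \emph{International Conference on Machine Learning}.

\bibitem[Weed(2018)]{weed}
Weed, J. (2018). An explicit analysis of the entropic penalty in linear programming. In \emph{Conference on Learning Theory}.

\bibitem[Zimmert and Seldin(2021)]{zimmert}
Zimmert, J. and Seldin, Y. (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22(28):1--49.

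\end{thebibliography}

\appendix

\section{Technical Details}\label{app:proofs}

\subsection{Proofs for Sections \ref{sec:setup} and \ref{sec:translation}}

\begin{proof}[Proof of Lemma~\ref{lem:bounds} (A Priori Bounds)]
Reward plus entropy bonus lies in $[0,1+\tau\log|\cA|]$ at each step, so the values lie in $[0,V_{max}]\subset[0,R]$. Hence $\theta_t^*=\Sigma_t^{-1}\E_{\rho_t}[\phi Q_t]$ has norm at most $V_{max}/\kappa=R$. The projection bounds $\theta_t$. Since $\tau\omega_{t+1}=(1-\tau\eta_t)\,\tau\omega_t+\tau\eta_t\,\theta_{t+1}$ is a convex combination, induction bounds $\tau\omega_t$. Finally, $\|(\theta_t^\top\phi_t-\hat Q_t)\phi_t\|\le R+|\hat Q_t|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pdl} (Performance Difference)]
By \eqref{eq:bellman}, the bounded function $U=V_\tau^{\tilde\pi}-V_\tau^\pi$ satisfies $U=\psi+\gamma\ip{\cP U}{\tilde\pi}$. Iterate this equation, then integrate against $\mu$.
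\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:translation} (Exponential Translation)]
At each state, Jensen's inequality and Assumption~\ref{a:gap} give
\[
\tau H(\pi)-\tfrac12\ip{\Gamma}{\pi}
=\tau\,\E_{a\sim\pi}\log\frac{e^{-\Gamma(s,a)/(2\tau)}}{\pi(a|s)}
\le\tau\log\sum_ae^{-\Gamma(s,a)/(2\tau)}\le\tau|\cA|e^{-\Delta/(2\tau)} .
\]
Lemma~\ref{lem:pdl} at temperature zero gives $\Gap_0(\pi)=h\,\E_{d^\pi}\ip{\Gamma}{\pi}$. Since $J_0(\pi_0^*)\le J_\tau(\pi_\tau^*)$ and $J_\tau(\pi)=J_0(\pi)+h\tau\,\E_{d^\pi}H(\pi)$,
\[
\Gap_0(\pi)\le\Gap_\tau(\pi)+h\tau\,\E_{d^\pi}H(\pi)
\le\Gap_\tau(\pi)+\tfrac12\Gap_0(\pi)+h\tau|\cA|e^{-\Delta/(2\tau)} .\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:progress}}

Fix $t$. Write $\pi,\pi'$ for $\pi_t,\pi_{t+1}$, and drop the index from $\eta_t,b_t,x_t,m_t$. Let $g=(\theta_{t+1}-\tau\omega_t)^\top\phi$, so that $|g|\le M$ by Lemma~\ref{lem:bounds}. Because $\log\pi_\omega-\omega^\top\phi$ does not depend on the action, every policy $\tilde\pi$ satisfies
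\begin{align}
H(\tilde\pi)-H(\pi_\omega)&=-\ip{\omega^\top\phi}{\tilde\pi-\pi_\omega}-\KL(\tilde\pi\|\pi_\omega),\label{eq:entropy}\\
\eta\ip{g}{\tilde\pi-\pi}&=\ip{\log(\pi'/\pi)}{\tilde\pi-\pi}=\KL(\tilde\pi\|\pi)-\KL(\tilde\pi\|\pi')+\KL(\pi\|\pi').\label{eq:three}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:step} (Effect of One Step)]
Taking $\tilde\pi=\pi'$ in \eqref{eq:three} gives $x^2=\eta\ip{g}{\pi'-\pi}\le\eta Mx$, so $x\le M\eta$. Lemma~\ref{lem:pdl}, applied to $V_\tau^\pi-V_\tau^{\pi'}$ and negated, gives
\begin{equation}\label{eq:onestep}
(V_\tau^{\pi'}-V_\tau^\pi)(s)=\E_\pi\Big[\sum_{k\ge0}\gamma^k\psi_t(s_k)\,\Big|\,s_0=s\Big],\quad
\psi_t=\ip{Q_{t+1}}{\pi'-\pi}+\tau\big(H(\pi')-H(\pi)\big).
\end{equation}
Using \eqref{eq:entropy} in both directions, with $\tau\|\omega_t\|,\tau\|\omega_{t+1}\|\le R$, shows that $\tau|H(\pi')-H(\pi)|\le Rx$. Hence $|\psi_t|\le Mx$. The claim follows from $Q_{t+1}-Q_t=\gamma\cP(V_\tau^{\pi'}-V_\tau^\pi)$.
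\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:actor} (Actor Progress)]
Let $\delta=Q_t-\theta_{t+1}^\top\phi=\epsilon_t-e_t^\top\phi$ and $u=\|e_t\|+\sqrt{C\eps}$. By \eqref{eq:entropy}, every policy $\tilde\pi$ satisfies
\begin{equation}\label{eq:local}
\ip{Q_t}{\tilde\pi-\pi}+\tau\big(H(\tilde\pi)-H(\pi)\big)=\ip{g+\delta}{\tilde\pi-\pi}-\tau\KL(\tilde\pi\|\pi).
\end{equation}

(i) \textit{Critic Error.} We claim that for any state distribution $\tilde d$ with $\tilde d\times\tilde\pi\le C\rho_t$,
\begin{equation}\label{eq:error}
\E_{\tilde d}\,|\ip{\delta}{\tilde\pi-\pi}|\le u\sqrt{2\,\E_{\tilde d}\,\KL(\tilde\pi\|\pi)} .
\end{equation}
Let $W=\max_a\tilde\pi/\pi\ge1$, a function of the state. The function $y\log y-y+1$ vanishes with its derivative at $y=1$, and has second derivative at least $1/W$ on $(0,W]$. It is therefore at least $(y-1)^2/(2W)$ on $[0,W]$, which gives $\sum_a(\tilde\pi-\pi)^2/\pi\le2W\KL(\tilde\pi\|\pi)$. Applying Cauchy--Schwarz to $\epsilon_t$ and Pinsker's inequality to $e_t^\top\phi$ yields
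\[
|\ip{\delta}{\tilde\pi-\pi}|\le\Big(\sqrt{W\ip{\epsilon_t^2}{\pi}}+\|e_t\|\Big)\sqrt{2\KL(\tilde\pi\|\pi)} .
\]
The hypothesis says that $W\tilde d\le Cd_t$, so $\E_{\tilde d}[W\ip{\epsilon_t^2}{\pi}]\le C\eps$. Cauchy--Schwarz over the states now proves \eqref{eq:error}.

(ii) \textit{Comparison with the Optimum.} Take $\tilde\pi=\pi_\tau^*$ and $\tilde d=d^{\pi_\tau^*}$, as Assumption~\ref{a:conc} permits. Lemma~\ref{lem:pdl} and \eqref{eq:local} give $G_t=\E_{\tilde d}\ip{g+\delta}{\tilde\pi-\pi}-\tau D_t$. By \eqref{eq:three}, \eqref{eq:error} and $\KL(\pi\|\pi')\le x^2\le M^2\eta^2$,
\[
G_t\le\frac{D_t-D_{t+1}}{\eta}+M^2\eta+u\sqrt{2D_t}-\tau D_t .
\]
Use $u\sqrt{2D_t}\le\tau D_t/4+2u^2/\tau$ and multiply by $\tau\eta$:
\begin{equation}\label{eq:Dstep}
\tau D_{t+1}\le\big(1-\tfrac34\tau\eta\big)\tau D_t-\tau\eta\,G_t+2\eta u^2+\tau M^2\eta^2 .
\end{equation}

(iii) \textit{Comparison with the Next Policy.} Take $\tilde\pi=\pi'$ and $\tilde d=d_t$, which is permitted because $\pi'/\pi\le e^{2M\eta}\le2\le C$. By \eqref{eq:local} and Lemma~\ref{lem:step},
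\begin{align*}
\psi_t&=\frac{x^2}{\eta}+\ip{\delta}{\pi'-\pi}+\ip{Q_{t+1}-Q_t}{\pi'-\pi}-\tau\KL(\pi'\|\pi)\\
&\ge\frac{x^2}{\eta}+\ip{\delta}{\pi'-\pi}-(hM+\tau)M^2\eta^2 .
\end{align*}
By \eqref{eq:onestep}, $G_t-G_{t+1}=\E_{d_t}\psi_t$. By \eqref{eq:error}, the mean of the middle term has absolute value at most $\sqrt2\,um\le m^2/(2\eta)+\eta u^2$. Therefore
\begin{equation}\label{eq:Gstep}
G_{t+1}\le G_t-\frac{m^2}{2\eta}+\eta u^2+(hM+\tau)M^2\eta^2 .
\end{equation}

(iv) \textit{Synthesis.} Add \eqref{eq:Dstep} and \eqref{eq:Gstep}, and use $G_t\ge0$, $\tau\le M\le hM$ and $3u^2\le4\|e_t\|^2+12C\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critic} (Critic Tracking)]
(i) \textit{Motion of the Target.} Write $w=\theta_{t+1}^*-\theta_t^*=\|w\|v$ with $\|v\|=1$, and let $f=(v^\top\phi)\,\epsilon_{t+1}$, so that $|f|\le M$. We have $w^\top\phi=Q_{t+1}-Q_t+\epsilon_t-\epsilon_{t+1}$. The normal equations give $\E_{\rho_t}[\phi\,\epsilon_t]=0$ and $\E_{\rho_{t+1}}f=0$. Hence
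\[
\kappa\|w\|\le\E_{\rho_t}\big[(v^\top\phi)(w^\top\phi)\big]\le\E_{\rho_t}|Q_{t+1}-Q_t|+\big|\E_{\rho_t}f-\E_{\rho_{t+1}}f\big| .
\]
For the first term, apply Lemma~\ref{lem:step} and the Markov property along a trajectory of $\pi$ started from $\mu$:
\[
\E_{\rho_t}|Q_{t+1}-Q_t|\le M(1-\gamma)\sum_{i\ge0}\sum_{k>i}\gamma^k\,\E_\pi x(s_k)
=M\,\E_\pi[N\,x(s_N)]\le\sqrt2\,hMm .
\]
The last step is Cauchy--Schwarz, with $\E N^2=\gamma(1+\gamma)h^2\le2h^2$ and $s_N\sim d_t$.

For the second term, apply Lemma~\ref{lem:pdl} with reward $f$ and temperature zero. It gives $\E_{\rho_t}f-\E_{\rho_{t+1}}f=\E_{d_t}\ip{q}{\pi-\pi'}$, where $q$ is the action-value function of $\pi'$ for this reward. Since $|q|\le hM$, the term is at most $hMm$. Altogether, $\|w\|\le(1+\sqrt2)\Lambda m/8\le\Lambda m/\sqrt{10}$.

(ii) \textit{SGD Step.} Let $y=\theta_{t+1}-\theta_{t+1}^*=e_t-w$, which is $\cF_{t+1}$-measurable. Given $\cF_{t+1}$, the next stochastic gradient has mean $\Sigma_{t+1}y$ and second moment at most $\sigma^2$. The projection cannot increase the distance to $\theta_{t+1}^*$, which lies in the ball. Thus
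\[
\E\big[\|e_{t+1}\|^2\mid\cF_{t+1}\big]\le(1-2b)\|y\|^2+\sigma^2b^2/\kappa^2 .
\]
By convexity, $\|y\|^2\le\|e_t\|^2/(1-b)+\|w\|^2/b$. Since $0\le1-2b\le(1-b)^2$, we get $(1-2b)\|y\|^2\le(1-b)\|e_t\|^2+\|w\|^2/b$. Step (i) finishes the proof.
\end{proof}

\subsection{Proof for Section \ref{sec:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:fixed} (Regularized Convergence of Every Iterate)]
(i) \textit{Recurrence.} Define
\[
\beta_t=\frac{5\eta_t}{b_t},\qquad \Phi_t=\E\big[\Psi_t+\beta_t\|e_t\|^2\big].
\]
As $p\le1$, the sequence $\beta_t$ is nonincreasing, so $\Lambda\eta_t\le b_t\le1/2$ for all $t\ge t_1$. Fix such a $t$. Since $\Lambda\ge8hM$,
\[
M\eta_t\le\tfrac1{16},\qquad 3hM^3\eta_t\le M^2b_t\le\frac{\sigma^2b_t}{\kappa^2},\qquad \beta_t\le\frac1M\le\frac1\tau .
\]
Add Lemma~\ref{lem:actor} to $\beta_t$ times Lemma~\ref{lem:critic}. The coefficient of $m_t^2$ is $\Lambda^2\eta_t/(2b_t^2)-1/(2\eta_t)\le0$. The coefficient of $\|e_t\|^2$ is $\beta_t-\eta_t\le(1-\tau\eta_t)\beta_t$. Taking expectations and using $\beta_{t+1}\le\beta_t$ gives
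\begin{equation}\label{eq:lyap}
\Phi_{t+1}\le\big(1-\tfrac34\tau\eta_t\big)\Phi_t+\eta_t\Big(\frac{6\sigma^2b_t}{\kappa^2}+12C\eps\Big).
\end{equation}

(ii) \textit{Initial Segment.} Lemma~\ref{lem:bounds} gives $G_t\le R$, $\|e_t\|\le M$ and
\[
\tau D_t\le\tau\sup_{s,a}\log\frac1{\pi_t(a|s)}\le2R+\tau\log|\cA|\le3R .
\]
Hence $\Phi_{t_1}\le3M\le Kb_{t_1}$. For $t<t_1$ the theorem already holds, because $G_t\le R\le Kb_{t_1}\le Kb_t$.

(iii) \textit{Induction.} We conclude in the manner of \citet{chung}. By convexity and $c_\eta\tau\ge2p$,
\begin{equation}\label{eq:slow}
\frac{b_{t+1}}{b_t}=\Big(1+\frac1{t+t_0}\Big)^{-p}\ge1-\frac{p}{t+t_0}\ge1-\frac{\tau\eta_t}{2}\qquad(t\ge0).
\end{equation}
Let $B=16C\eps/\tau$, and suppose that $\Phi_t\le Kb_t+B$ for some $t\ge t_1$. Since $6\sigma^2/\kappa^2\le\tau K/4$, \eqref{eq:lyap} and \eqref{eq:slow} give
\[
\Phi_{t+1}\le\big(1-\tfrac12\tau\eta_t\big)Kb_t+B\le Kb_{t+1}+B .
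\]
The bound thus holds for all $t\ge t_1$, and $\E\,\Gap_\tau(\pi_t)\le h\Phi_t$.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Unregularized Convergence)]
By \eqref{eq:temp}, $|\cA|e^{-\Delta/(2\tau)}\le T^{-p}+\eps$. Lemma~\ref{lem:translation} and Theorem~\ref{thm:fixed} therefore give
\begin{equation}\label{eq:combine}
\E\,\Gap_0(\pi_t)=\cO\big(hKb_t+h\eps/\tau+hT^{-p}\big).
\end{equation}
It remains to evaluate $Kb_t$. Note that $t_0\ge c_\eta\tau\ge1$ in both regimes, by \eqref{eq:steps}.

(i) \textit{Stochastic Regime.} Since $z\ge\Lambda$, we may take $t_1=0$. Then
\[
Kb_t=\frac{1}{t+t_0}\Big(\frac{24\sigma^2zc_\eta}{\kappa^2\tau}+3Mt_0\Big)
=\cO\Big(\frac{h^4}{\kappa^6\lambda^2\tau^2(t+1)}\Big).
\]

(ii) \textit{Deterministic Regime.} Here $\Lambda\eta_t\le b_t$ is equivalent to $b_t\le z^3/\Lambda^2$. Let $t_1$ be the first such index. By \eqref{eq:slow}, $b_{t+1}\ge b_t/2$, so $b_{t_1}\ge\min\{b_0,\,z^3/(2\Lambda^2)\}$. As $b_0$ and $z$ are $\Theta(1)$, we have $1/b_{t_1}=\cO(\Lambda^2)$. Hence
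\[
Kb_t=\cO\Big(\frac{\sigma^2\kappa^{-2}\tau^{-1}+M\Lambda^2}{\tau^{2/3}(t+1)^{2/3}}\Big)
=\cO\Big(\frac{h^5}{\kappa^5\tau^{5/3}(t+1)^{2/3}}\Big).
\]

(iii) \textit{Synthesis.} Substitute these bounds and $1/\tau=\cO(\min\{\ell_T,\ell_\epsilon\}/\Delta)$ into \eqref{eq:combine}. The term $hT^{-p}$ is absorbed because $t\le T$ and $\ell_T\ge\Delta$. This proves \eqref{eq:S} and \eqref{eq:D}. The averaged bounds follow from $\sum_{j=1}^Tj^{-1}\le1+\log T$ and $\sum_{j=1}^Tj^{-2/3}\le3T^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tabular} (Tabular Convergence)]
(i) \textit{Assumptions.} The features have norm one, and $\rho_t\ge(1-\gamma)\nu$ gives $\Sigma_t\succeq\kappa I$. We have $\theta_t^*=Q_t$ and $\epsilon_t=0$. Also $|\hat Q_t|\le(N'+1)V_{max}/h$ and $\E(N'+1)^2\le2h^2$, so we may take $Q_{max}=\sqrt2\,V_{max}$. Thus Assumptions \ref{a:feat}--\ref{a:app} hold.

(ii) \textit{Initial Distribution.} Let $\nu\cP$ be the law of $s_1$ when $(s_0,a_0)\sim\nu$. The algorithm does not depend on $\mu$. Since $V_0^{\pi_0^*}\ge V_0^\pi$ at every state, $\Gap_0$ under $\mu$ is at most twice $\Gap_0$ under $(\mu+\nu\cP)/2$. Replacing $\mu$ by this mixture, we may assume that $\nu\cP\le2\mu$.

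(iii) \textit{Synthesis.} The preceding proofs use Assumption~\ref{a:conc} or the identity $\rho_t=d_t\times\pi_t$ for only two purposes. The first is to bound the contribution of $\epsilon_t$ to \eqref{eq:error}. This is now zero, so \eqref{eq:error} holds for all $\tilde d$ and $\tilde\pi$. The second is to bound the motion of the target in Lemma~\ref{lem:critic}. Here Lemma~\ref{lem:step} and $\nu\cP\le2\mu$ give directly
\[
\kappa\|\theta_{t+1}^*-\theta_t^*\|\le\kappa\sum_{s,a}|Q_{t+1}-Q_t|\le(1-\gamma)\,\E_\nu|Q_{t+1}-Q_t|\le2M\,\E_{d_t}x_t\le2Mm_t ,
\]
and $2M/\kappa\le\Lambda/\sqrt{10}$. The proofs of Theorems \ref{thm:fixed} and \ref{thm:main} then apply unchanged.
\end{proof}

\end{document}
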